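# A sharp entropy condition for the existence of optimal controls of symmetric jump processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Controlled jumps; Existence of optimal controls; Near-optimal control; Krylov estimate; Metric entropy

## Abstract

We ask when uniform ellipticity guarantees an optimal control for a pure jump process, without convexity. The control multiplies a symmetric Lévy measure, satisfying the Hartman–Wintner condition, by an even kernel bounded above and away from zero. If the available kernels form a compact set with finite Dudley entropy integral in the supremum norm, we prove a Krylov estimate. We deduce that an optimal feedback control exists in the weak formulation, for bounded costs and for coefficients that are only measurable in time and state.

The condition is sharp. For kernels depending on a control in $[0,1]$ with modulus of continuity $\omega$, every such problem has an optimal control if and only if $\int_0^{1/2}\omega(r)\,r^{-1}(\log(1/r))^{-1/2}dr<\infty$. When the integral diverges, existence fails for a smooth cost and kernels arbitrarily close to one. The same construction gives a measurable, symmetric, uniformly elliptic jump kernel whose martingale problem has no solution.

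## 1. Introduction

Let $\nu$ be a symmetric Lévy measure on $E=\mathbb R^n\setminus\{0\}$. Let $N$ be a Poisson random measure on $[0,T]\times E\times(0,\infty)$ with intensity $dt\,\nu(de)\,dz$. We study the controlled equation

$$dx_t=\int_{E\times(0,\infty)}e\,1_{\{z\le k(t,x_{t-},u_t,e)\}}\,\tilde N(dt,de,dz),\qquad x_0=a, \tag{1.1}$$

in which the jumps with $|e|\le1$ are compensated. The kernel $k$ is even in $e$ and uniformly elliptic, that is, $0<\lambda\le k\le\Lambda$. The cost is

$$J(u)=\mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]. \tag{1.2}$$

Chighoub and Mezerdi [1] extended Zhou's theory of near-optimal controls [2] to systems in which the control enters the jumps. Their motivation is that an optimal control need not exist. We ask when this happens for nondegenerate controlled jumps.

Compactness methods give optimal relaxed controls, and convexity conditions turn these into ordinary controls; see El Karoui et al. [3] and, for controlled jumps, Kushner [4]. For uniformly elliptic diffusions with smooth data and a compact action set, convexity is unnecessary. The Bellman equation has a classical solution, and Krylov's estimate provides a weak solution for any Borel minimizer of the Hamiltonian [5,6].

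Krylov's method has been extended to jump equations by Anulova and Pragarauskas [7] and Kurenok [8], among others. The preprint [9] treats kinetic Itô processes driven by stable noise. For general elliptic kernels, such as those of Caffarelli and Silvestre [10], the situation is different. Guillen and Schwab [11] proved an integral Aleksandrov–Bakelman–Pucci estimate for a special family of kernels. Jiang and Xu [12] showed that such estimates fail for general even, uniformly elliptic kernels; see also [13]. The failure of the estimate does not decide whether solutions or optimal controls exist.

We show that they can fail to exist, and we find the threshold.

- If the set of available kernels has finite Dudley entropy integral, then Krylov's estimate holds and an optimal feedback exists (Section 4). No regularity or homogeneity in $e$ is required, and $\Lambda/\lambda$ is arbitrary.
- For each modulus of continuity in the control that violates the corresponding integral test, there is a problem with no optimal control and a feedback with no solution (Section 3). A variant satisfies all the smoothness hypotheses of [1] (Example 5.2).

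The resulting test is the one Fernique found for continuity of Gaussian processes; see [14,15]. To our knowledge, both the existence theorem and the nonexistence theorem are new. They concern symmetric pure jump dynamics under (H1) below, which implies $\nu(E)=\infty$. Existence is proved in the weak formulation, and uniqueness is not claimed.

Three ideas come from other areas. Gennaioli and Rindler [16] obtain higher integrability for first-order differential constraints by following convex homogeneous functions along the heat flow. We use a Lévy semigroup in a similar way. Our convex function is a chained sum of relative entropies, in the spirit of Dudley [14] and Asadi et al. [17]. The counterexample accumulates small biases in binary digits, as in Kakutani's theorem on product measures [18].

Section 2 formulates the problem and states the characterization. Sections 3 and 4 prove its necessary and sufficient parts. Section 5 gives examples, and the Appendix records the standard facts we use.

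## 2. Assumptions and problem formulation

*Notation.* A *kernel* is an even Borel function $\kappa:E\to[\lambda,\Lambda]$, where $0<\lambda\le1\le\Lambda$. We write $\|\kappa\|=\sup_E|\kappa|$ and

$$\mathcal L^\kappa\varphi(x)=\frac12\int_E\big(\varphi(x+e)+\varphi(x-e)-2\varphi(x)\big)\kappa(e)\,\nu(de).$$

The semigroup generated by $\mathcal L^1$ is $P_s$, and its exponent is $\psi(\xi)=\int_E(1-\cos\xi\cdot e)\,\nu(de)$. We assume throughout:

**(H1)** $\psi(\xi)/\log|\xi|\to\infty$ as $|\xi|\to\infty$.

**(H2)** $U$ is a compact metric space, and $\mathcal K$ is a set of kernels that is compact for $\|\cdot\|$. The maps $k:[0,T]\times\mathbb R^n\times U\to\mathcal K$ and $f:[0,T]\times\mathbb R^n\times U\to\mathbb R$ are Borel, and continuous in $u$. The function $f$ is bounded, and $g$ is bounded and continuous.

Condition (H1) is the Hartman–Wintner condition. By Fourier inversion, $P_s$ has a bounded density $p_s$ for every $s>0$. All nondegenerate symmetric stable measures satisfy it.

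**Definition 2.1.** An admissible pair consists of a predictable $U$-valued process $u$ and an adapted càdlàg process $x$ with $x_0=a$, on some filtered probability space, such that

$$\varphi(x_t)-\int_0^t\mathcal L^{\kappa_s}\varphi(x_s)\,ds\quad\text{is a martingale for all }\varphi\in C_b^\infty, \tag{2.1}$$

where $\kappa_s=k(s,x_{s-},u_s,\cdot)$. It is *optimal* if it minimizes $J$ among all admissible pairs. A Borel feedback $\hat u$ *admits a solution* if some admissible pair satisfies $u_t=\hat u(t,x_{t-})$.

Every solution of (1.1) satisfies (2.1). Our nonexistence results therefore also exclude controls adapted to a prescribed Poisson filtration.

**Definition 2.2.** A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A family of kernels $k(u,\cdot)$, $u\in[0,1]$, is *$\omega$-regular* if

$$\|k(u,\cdot)-k(u',\cdot)\|\le\omega(|u-u'|).$$

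**Theorem 2.3.** *Assume (H1). Let $U=[0,1]$ and $0<\lambda<1<\Lambda$, and let $\omega$ be a modulus. The following are equivalent.*

1. *The modulus satisfies*
$$\int_0^{1/2}\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,dr<\infty. \tag{2.2}$$
2. *For every $\omega$-regular $k$ and all $f,g$ as in (H2), there is an optimal control.*
3. *For every $\omega$-regular $k$, every Borel feedback admits a solution.*

The proof is completed at the end of Section 4. Put $r_m=9^{-4^m}$ for $m\ge0$, so that $r_{m+1}=r_m^4$. Splitting the integral at these points and summing by parts gives

$$(2.2)\iff\sum_m2^m\omega(r_m)<\infty\iff\sum_m2^m\big(\omega(r_m)-\omega(r_{m+1})\big)<\infty. \tag{2.3}$$

## 3. Necessary conditions for existence

**Theorem 3.1.** *Assume (H1), suppose that the modulus $\omega$ violates (2.2), and let $0<\eta\le\frac12$. There are an $\omega$-regular family with $|k-1|\le\eta$, a function $f(x,u)\ge0$ in $C_b^\infty$, and a Borel feedback $\hat u(x)$ such that, for every initial state:*

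1. *with $g=0$, the infimum of $J$ is zero and is not attained;*
2. *the feedback $\hat u$ admits no solution on $[0,T]$.*

*Moreover, $k(u,e)\to1$ as $e\to0$, uniformly in $u$.*

Jumps of a given size refresh a corresponding binary digit of the state. Slowing these jumps when the digit is $+1$ biases it towards $+1$. Our cost forces the controller to choose between a positive and a negative bias at infinitely many scales. It also requires the controller to oppose the first bias that becomes visible. We show that no ordinary control meets both requirements.

*Construction of the intensities.* Set

$$\beta_m=\min\Big\{2^{-m},\ \tfrac13\big(\omega(r_{m+1})-\omega(r_{m+2})\big)\Big\}.$$

By (2.3), $\sum2^m\beta_m=\infty$. Fix $m_0\ge1$ with $2^{1-m_0}\le\eta$. Divide the integers $m\ge m_0$ into consecutive finite intervals $I_1,I_2,\dots$ such that

$$1\le\sum_{m\in I_q}2^m\beta_m\le2. \tag{3.1}$$

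Put $\theta_q=\sum_{m\in I_q}\beta_m$. Then $\sum_q\theta_q\le\eta$.

Divide a second copy of the positive integers into consecutive intervals $D_q$ of length $L_q=4^{\max I_q}$. For each $m\in I_q$, partition $D_q$ into $4^m$ classes $C_l$ of equal size, indexed by $4^m\le l<2\cdot4^m$. For $i\in D_q$, let $l(m,i)$ be the index of the class containing $i$.

For $v\in\{\pm1\}^{\mathbb N}$, let $\iota(v)=\sum_{l\ge1}(1+v_l)3^{-l}\in[0,1]$. Images of sequences with different $l$-th coordinates are at distance at least $3^{-l}$. Hence there are smooth functions $b_l:\mathbb R\to[-1,1]$ with $b_l(\iota(v))=v_l$ and $|b_l'|\le3^{l+1}$. Define

$$h_i(u)=\sum_{m\in I_q}\beta_m\,b_{l(m,i)}(u),\qquad i\in D_q. \tag{3.2}$$

Then $|h_i|\le\theta_q$. For $r=|u-u'|$ we have

$$|h_i(u)-h_i(u')|\le\sum_m\beta_m\min(2,r/r_m)\le\omega(r).$$

Indeed, the terms with $r_{m+1}\le r$ sum to at most $\frac23\omega(r)$. By concavity, each remaining term is at most $\frac13\omega(r)r_m^3$.

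For radii $\varrho_i\downarrow0$ to be chosen, put

$$k(u,e)=1+h_i(u)\quad\text{if }\varrho_{i+1}<|e|\le\varrho_i,\qquad k(u,e)=1\quad\text{if }|e|>\varrho_1. \tag{3.3}$$

This family has the regularity, the bounds and the limit stated in the theorem.

*The digits.* Let $\operatorname{sq}$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. For positive integers $n_1<n_2<\cdots$ to be chosen, let $d_i(x)=\operatorname{sq}(2^{n_i}x^{(1)})$, where $x^{(1)}$ is the first coordinate. The map $d=(d_i)_{i\ge1}$ into $\{\pm1\}^{\mathbb N}$ is continuous wherever $x^{(1)}$ is not a dyadic rational.

Given an admissible pair, we regard $u=u_t$, $h_i=h_i(u_t)$ and $d_i=d_i(x_t)$ as random variables on $\Omega\times(0,T]$. We give this space the probability $\mathbb Q=\mathbb P\otimes dt/T$, with expectation $\mathbf E$ and $L^2$ norm $\|\cdot\|_2$.

Divide $(0,T]$ into $2^i$ equal intervals $(s,t]$. Let $\mathcal G_i$ be generated by $d_1,\dots,d_i$ and the sets $A\times(s,t]$ with $A\in\mathcal F_s$. These σ-fields increase, and their limit contains the predictable σ-field.

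We need two lemmas.

**Lemma 3.2.** *The numbers $n_i$ and $\varrho_i$ can be chosen so that every admissible pair satisfies*

$$\mathbf E\big|\mathbf E[(1+h_i)d_i\mid\mathcal G_{i-1}]\big|\le2^{-i}\quad(i\ge1),\qquad \mathbb Q\big(x^{(1)}\text{ is dyadic}\big)=0. \tag{3.4}$$

*At each step, $\varrho_i$ can be taken as small as desired.*

**Proof.** Fix $\varrho>0$. For $0<\varrho'<\varrho$, let $\mathcal X(\varrho,\varrho')$ consist of all solutions of (2.1), with arbitrary initial law, whose predictable kernel takes values in $[\frac12,\frac32]$ and equals a scalar $c_t$ on $\{\varrho'<|e|\le\varrho\}$. This class shrinks as $\varrho'$ decreases. For a bounded Borel function $F:\mathbb R\to\mathbb C$, define

$$[F]=\lim_{\varrho'\downarrow0}\ \sup\Big|\mathbb E\,1_A\int_s^tc_rF(x_r^{(1)})\,dr\Big|,$$

where the supremum is over $\mathcal X(\varrho,\varrho')$, $0\le s\le t\le T$ and $A\in\mathcal F_s$. This is a seminorm. It satisfies $[F]\le2T\sup|F|$, and $[F]\le[F']$ whenever $|F|\le F'$.

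For $\xi\in\mathbb R$, write $\psi^{(1)}(\xi)=\psi(\xi,0,\dots,0)$ and $\psi_t(\xi)=\int(1-\cos\xi e_1)\kappa_t(e)\nu(de)$. Then

$$|\psi_t(\xi)-c_t\psi^{(1)}(\xi)|\le C(\varrho)+o(1)\qquad(\varrho'\downarrow0), \tag{3.5}$$

with $C(\varrho)=2\nu(|e|>\varrho)$. For fixed $\xi$, the remainder is uniform over the class. By (2.1),

$$\Big|\mathbb E\,1_A\int_s^t\psi_r(\xi)\exp(\mathrm i\xi x_r^{(1)})\,dr\Big|\le2.$$

Consequently $[\exp(\mathrm i\xi\,\cdot)]\le(2+TC(\varrho))/\psi^{(1)}(\xi)$, which tends to zero as $|\xi|\to\infty$. Approximation by trigonometric polynomials gives

$$[\chi\,G(2^j\cdot)]\to0\qquad(j\to\infty) \tag{3.6}$$

for continuous $1$-periodic $\chi,G$ with $\int_0^1G=0$.

Next let $G_1\ge0$ be continuous and $1$-periodic, equal to $1$ near $\frac12\mathbb Z$, with mean at most $\varepsilon$. By (3.6), $[G_1(2^j\cdot)]\le3T\varepsilon$ for all large $j$. This has three consequences.

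- We have $[1_{2^{-i}\mathbb Z}]=0$ for every $i$.
- We may take $G=\operatorname{sq}$ in (3.6), since $\operatorname{sq}$ differs by at most $2G_1$ from a continuous periodic function of mean zero.
- We may also take for $\chi$ any $1$-periodic indicator with finitely many dyadic discontinuities per period. For a fixed large $j'$, such a $\chi$ differs from a continuous periodic function by at most $G_1(2^{j'}\cdot)$.

We now proceed by induction, starting from any $\varrho_1>0$. Take $\varrho=\varrho_i$. Choose $n_i$ so that $[\chi d_i]<T8^{-i}$ for the indicator $\chi$ of each of the $2^{i-1}$ level sets of $(d_1,\dots,d_{i-1})$. Then choose $\varrho_{i+1}\le\varrho_i/2$ so small that the corresponding suprema over $\mathcal X(\varrho_i,\varrho_{i+1})$ are below $T8^{-i}$, and likewise for $1_{2^{-i}\mathbb Z}$.

Whatever the later choices, an admissible pair for (3.3) belongs to this class, with $c_t=1+h_i(u_t)$. Every set of $\mathcal G_{i-1}$ is a disjoint union of at most $4^{i-1}$ sets of the form $(A\times(s,t])\cap\{\chi=1\}$. The first quantity in (3.4) is therefore at most $2\cdot4^{i-1}8^{-i}$. Finally, $\mathbb Q(x^{(1)}\in2^{-i}\mathbb Z)\le2\cdot8^{-i}$, and these events increase with $i$. ∎

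For $d\in\{\pm1\}^{\mathbb N}$, let $v_l(d)$ be the sign of $\sum_{i\in C_l}d_i$, with value $1$ if the sum is zero. If $l$ indexes no class, put $v_l(d)=1$. In particular $v_1=1$. Define the continuous maps

$$u^\sigma(d)=\iota(-\sigma v(d)),\qquad\sigma=\pm1.$$

The next lemma shows that the digits carry a signal revealing which of these two maps is being used.

**Lemma 3.3.** *There are functions $Y_q$ of $(d_i)_{i\in D_q}$ with the following property. Suppose an admissible pair satisfies $u=u^\sigma(d)$ almost everywhere, for a random sign $\sigma$. Put $\mathcal H_0=\mathcal G_0$, $\mathcal H_q=\mathcal G_{\max D_q}$ and $\sigma_q=\mathbf E[\sigma\mid\mathcal H_q]$. Then*

$$\|Y_q\|_2\le16,\qquad\sum_q\mathbf E\big|\mathbf E[Y_q\mid\mathcal H_{q-1}]-\sigma_{q-1}\big|\le10. \tag{3.7}$$

**Proof.** Write

$$\zeta_i=\mathbf E[(1+h_i)d_i\mid\mathcal G_{i-1}],\qquad\bar d_i=\mathbf E[d_i\mid\mathcal G_{i-1}],$$

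and $\Delta_iF=\mathbf E[F\mid\mathcal G_i]-\mathbf E[F\mid\mathcal G_{i-1}]$. Then

$$\zeta_i=\big(1+\mathbf E[h_i\mid\mathcal G_{i-1}]\big)\bar d_i+\mathbf E[d_i\Delta_ih_i\mid\mathcal G_{i-1}].$$

Thus $\|\bar d_i\|_2\le2\|\zeta_i\|_2+2\|\Delta_ih_i\|_2$. By (3.4) and $|\zeta_i|\le\frac32$, we have $\sum_i\|\zeta_i\|_2^2\le\frac32$. Orthogonality of martingale differences gives $\sum_i\|\Delta_ib_l(u)\|_2^2\le1$ for each $l$. There are $4^m$ classes at level $m$, so Minkowski's inequality and (3.1) yield

$$\Big(\sum_{i\in D_q}\|\bar d_i\|_2^2\Big)^{1/2}\le\sqrt6+2\sum_{m\in I_q}2^m\beta_m\le7.$$

If $g_i$ is $\mathcal G_{i-1}$-measurable and $|g_i|\le cL_q^{-1/2}$, then splitting $d_i=(d_i-\bar d_i)+\bar d_i$ gives

$$\Big\|\sum_{i\in D_q}g_id_i\Big\|_2\le8c. \tag{3.8}$$

Define

$$Z_q=L_q^{-1/2}\sum_{i\in D_q}d_i,\qquad W_q=L_q^{-1/2}\sum_{m\in I_q}\beta_m\sum_{l=4^m}^{2\cdot4^m-1}\Big|\sum_{i\in C_l}d_i\Big|.$$

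Let $w_q$ be the mean of $W_q$ when the $d_i$ are independent fair signs. A sum of $L$ such signs has mean absolute value at least $\sqrt{L/3}$. Hence (3.1) gives $w_q\ge\frac12$.

Changing one sign changes $W_q$ by at most $2\theta_qL_q^{-1/2}$. The Doob expansion under the fair product measure therefore gives a pointwise identity

$$W_q-w_q=\sum_{i\in D_q}g_id_i,$$

where $g_i$ depends only on the earlier signs and $|g_i|\le\theta_qL_q^{-1/2}$. Applying (3.8) under $\mathbb Q$, we obtain $\|Z_q\|_2\le8$ and $\|W_q-w_q\|_2\le8\theta_q$.

Since $u=u^\sigma(d)$, formula (3.2) gives

$$L_q^{-1/2}\sum_{i\in D_q}(1+h_i)d_i=Z_q-\sigma W_q.$$

It follows from (3.4) that

$$\sum_q\mathbf E\big|\mathbf E[Z_q-w_q\sigma\mid\mathcal H_{q-1}]\big|\le\sum_i2^{-i}+8\sum_q\theta_q\le5.$$

Take $Y_q=Z_q/w_q$. ∎

**Proof of Theorem 3.1.** Put $\tau_j=100^{-j}$ for $j\ge1$. Choose integers $0=q_0<q_1<\cdots$ with $26(q_j-q_{j-1})^{-1/2}\le\tau_j^2$. Let $M_j$ be the average of $Y_q$ over $q_{j-1}<q\le q_j$. In $\{\pm1\}^{\mathbb N}$, define

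$$R_j=\{|M_i|\le\tau_i\text{ for all }i<j\},\qquad O_\pm=\bigcup_j\big(R_j\cap\{\mp M_j>\tau_j\}\big).$$

The sets $O_+$ and $O_-$ are disjoint. They are open, because each $M_j$ depends on finitely many digits. Hence

$$\Sigma=\{(d,u^+(d)):d\notin O_-\}\cup\{(d,u^-(d)):d\notin O_+\}$$

is closed. Let $\Gamma\subset\mathbb R^{n+1}$ be the closure of $\{(x,u):(d(x),u)\in\Sigma\}$. If $x^{(1)}$ is not dyadic, then $(x,u)\in\Gamma$ if and only if $(d(x),u)\in\Sigma$.

Choose $f\ge0$ in $C_b^\infty$ with zero set $\Gamma$, by summing bump functions with rapidly decreasing coefficients. Set $\hat u(x)=u^-(d(x))$ if $d(x)\in O_-$, and $\hat u(x)=u^+(d(x))$ otherwise. Then $f(x,\hat u(x))=0$ for every $x$.

On a time grid, use the control $\hat u(x_{t_i})$ during $(t_i,t_{i+1}]$. Equation (1.1) is solved explicitly on each interval, and the running cost is at most $C(1\wedge|x_t-x_{t_i}|)$. Since the kernels are uniformly bounded, $J$ tends to zero with the mesh.

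It remains to show that no admissible pair has $J=0$, which proves both assertions. Suppose that such a pair exists. By (3.4), $(d,u)\in\Sigma$ almost everywhere. Thus $u=u^\sigma(d)$, with $\sigma=\pm1$ on $\{d\in O_\pm\}$. The sign $\sigma=-b_1(u)$ is predictable, so $\sigma_q\to\sigma$ almost everywhere.

We identify $R_j$ with the event $\{d\in R_j\}\in\mathcal H_{q_{j-1}}$ and put

$$A_j=\mathbf E\big[1_{R_j}\sigma_{q_{j-1}}^2\big].$$

For $q_{j-1}<q\le q_j$,

$$\mathbf E[1_{R_j}\sigma Y_q]=\mathbf E\big[1_{R_j}\sigma_{q-1}\mathbf E[Y_q\mid\mathcal H_{q-1}]\big]+\mathbf E\big[1_{R_j}(\sigma_q-\sigma_{q-1})Y_q\big].$$

Average over $q$. Using (3.7), the submartingale property of $\sigma_q^2$, and $\sum_q\|\sigma_q-\sigma_{q-1}\|_2^2\le1$, we get

$$\mathbf E[1_{R_j}\sigma M_j]\ge A_j-\frac{10}{q_j-q_{j-1}}-\frac{16}{\sqrt{q_j-q_{j-1}}}\ge A_j-\tau_j^2. \tag{3.9}$$

On $R_j\setminus R_{j+1}$, the constraint gives $\sigma M_j\le-\tau_j$. The variable $1_{R_{j+1}}M_j$ is $\mathcal H_{q_j}$-measurable and bounded by $\tau_j$, so

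$$\mathbf E[1_{R_{j+1}}\sigma M_j]\le\tau_j\sqrt{A_{j+1}}.$$

Combining these facts with (3.9) gives

$$A_j+\tau_j\,\mathbb Q(R_j\setminus R_{j+1})\le\tau_j^2+\tau_j\sqrt{A_{j+1}}.$$

This implies first that $A_j\le2\tau_j$, and then that $\mathbb Q(R_j\setminus R_{j+1})\le\tau_j+\sqrt{2\tau_{j+1}}$. Summing over $j$ shows that $\mathbb Q(\bigcap_jR_j)>\frac12$. But $\sigma^2=1$, so dominated convergence gives $A_j\to\mathbb Q(\bigcap_jR_j)$. This contradicts $A_j\le2\tau_j$. ∎

## 4. Sufficient conditions for existence

Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centred in $\mathcal K$, that cover $\mathcal K$. We assume:

**(H3)** $\displaystyle\mathcal D=\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon<\infty.$

**Theorem 4.1.** *Under (H1)–(H3), there is an optimal admissible pair of the form $u_t=\hat u(t,x_{t-})$, with $\hat u$ Borel.*

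For a probability measure $\mu$ on $\mathcal K$, write $\bar\mu=\int\kappa\,\mu(d\kappa)$. A *relaxed process* is a pair $(x,\mu)$, where $\mu_t$ is a predictable probability measure on $\mathcal K$ and (2.1) holds with $\kappa_t=\bar\mu_t$. Its initial law is arbitrary. The main step is the following Krylov estimate.

**Theorem 4.2.** *Assume (H1) and (H3), and put*

$$q=1+144\,\lambda^{-2}(\Lambda+3\mathcal D)^2.$$

*For $0<t_0<T$, every relaxed process and every Borel function $h\ge0$,*

$$\mathbb E\int_{t_0}^Th(t,x_t)\,dt\le C\|h\|_{L^q([0,T]\times\mathbb R^n)}. \tag{4.1}$$

*The constant depends only on $\nu,\lambda,\Lambda,\mathcal D,t_0,T$. Any upper bound for $\mathcal D$ may be used in its place.*

Set $M=18(\Lambda+3\mathcal D)^2$. We first construct a bounded function that is uniformly convex with respect to the barycentre.

**Lemma 4.3.** *There is a function $G$ on the probability measures on $\mathcal K$, continuous in total variation and with values in $[0,M]$, such that for every mixture $\mu=\int\mu_y\,\vartheta(dy)$,*

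$$\int G(\mu_y)\,\vartheta(dy)-G(\mu)\ge\int\|\bar\mu_y-\bar\mu\|^2\,\vartheta(dy). \tag{4.2}$$

**Proof.** Let $\varepsilon_m=2^{-m}\Lambda$. Let $\Pi_m$ be a Borel nearest-point map onto an $\varepsilon_m$-net with $\mathcal N(\varepsilon_m)$ elements. The map $\Pi_0$ is constant. For $m\ge1$, let $\mathcal A_m$ be the partition of $\mathcal K$ according to the value of $(\Pi_{m-1},\Pi_m)$. It has at most $\mathcal N(\varepsilon_m)^2$ cells. Put

$$\ell_m=\sqrt{\log(2|\mathcal A_m|)},\qquad\gamma=\sum_{m\ge1}\varepsilon_m\ell_m\le\Lambda+3\mathcal D,$$

and define

$$G(\mu)=18\gamma\sum_{m\ge1}\frac{\varepsilon_m}{\ell_m}\sum_{A\in\mathcal A_m}\mu(A)\log\big(|\mathcal A_m|\,\mu(A)\big).$$

The inner sum lies in $[0,\ell_m^2]$. Hence the series converges uniformly, and $0\le G\le18\gamma^2\le M$.

Let $K_m(\mu'|\mu)$ be the relative entropy of the restrictions to $\mathcal A_m$. The increment $\Pi_m-\Pi_{m-1}$ is constant on each cell and has norm at most $3\varepsilon_m$. Pinsker's inequality and the Cauchy–Schwarz inequality give

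$$\|\bar\mu_y-\bar\mu\|^2\le\Big(\sum_m3\varepsilon_m\sqrt{2K_m(\mu_y|\mu)}\Big)^2\le18\gamma\sum_m\frac{\varepsilon_m}{\ell_m}K_m(\mu_y|\mu).$$

The integral of the last expression against $\vartheta$ equals the left side of (4.2). ∎

**Proof of Theorem 4.2.** Put $\delta=\lambda^2/(8M)<1$ and $p=1+\delta$, the conjugate exponent of $q$. Let $\phi$ be a centred Gaussian density and $\phi_s=P_s\phi$. For $s\ge0$ define

$$\rho(t,s,y)=\mathbb E\,\phi_s(y-x_t),\qquad\mu_{t,s,y}=\frac{\mathbb E[\phi_s(y-x_t)\,\mu_t]}{\rho(t,s,y)},\qquad\kappa(t,s,y)=\bar\mu_{t,s,y}.$$

The probability density $\rho$ is bounded and positive. For fixed $t$, the measures $\mu_{t,s,y}$ are continuous in $(s,y)$ in total variation. Below, a prime means evaluation at $y+e$ instead of $y$. Set

$$S(t,s)=\frac1\delta\int\rho^p\,dy,\qquad Q(t,s)=\iint\min(\rho,\rho')^p\,\|\kappa'-\kappa\|^2\,\nu(de)\,dy.$$

*Step 1: a differential inequality.* The second differences of $\phi_s$ are $O(1\wedge|e|^2)$ in both $L^1$ and $L^\infty$, uniformly in $s$. By (2.1), $S$ is therefore Lipschitz, and Fubini's theorem applies in the following computation. Writing $m(y,e)=\rho(y)\kappa(y)(e)$, we have

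$$\partial_t\rho(y)=\frac12\int_E\big(m(y+e,e)+m(y-e,e)-2m(y,e)\big)\,\nu(de),\qquad\partial_s\rho=\mathcal L^1\rho.$$

Put $w=((\rho')^\delta-\rho^\delta)/\delta$. Translation of the variable $y$ gives

$$\partial_tS=-\frac p2\iint w\,\big(\rho'\kappa'(e)-\rho\kappa(e)\big)\,\nu(de)\,dy,\qquad\partial_sS=-\frac p2\iint w\,(\rho'-\rho)\,\nu(de)\,dy.$$

Suppose that $\rho'\ge\rho$. Then $0\le w\le\rho^{\delta-1}(\rho'-\rho)$, and Young's inequality yields

$$\begin{aligned}w\big(\rho'\kappa'(e)-\rho\kappa(e)\big)&\ge\lambda w(\rho'-\rho)-w\rho\|\kappa'-\kappa\|\\&\ge\frac\lambda2w(\rho'-\rho)-\frac1{2\lambda}\rho^p\|\kappa'-\kappa\|^2.\end{aligned}$$

The case $\rho'<\rho$ is symmetric. Since $p\le2$, we conclude that

$$\partial_tS\le\frac\lambda2\,\partial_sS+\frac1{2\lambda}\,Q. \tag{4.3}$$

*Step 2: summing the error over all scales.* Fix $t$ and omit it from the notation. Put

$$\Psi_s(y)=\rho(s,y)\big(1+G(\mu_{s,y})/M\big),$$

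so that $\rho\le\Psi\le2\rho$. For $\tau>0$, the measure $\mu_{s+\tau,y}$ is the mixture of the measures $\mu_{s,y+e}$ with weights $\rho(s,y+e)p_\tau(e)\,de/\rho(s+\tau,y)$. Lemma 4.3 gives

$$P_\tau\Psi_s(y)\ge\Psi_{s+\tau}(y)+\frac1M\int\rho(s,y+e)\,\|\kappa(s,y+e)-\kappa(s+\tau,y)\|^2\,p_\tau(e)\,de.$$

Raise this to the power $p$ and integrate. Since $(b+c)^p\ge b^p+b^\delta c$ for $b,c\ge0$, and $P_\tau$ is a contraction on $L^p$,

$$M\big(\|\Psi_s\|_p^p-\|\Psi_{s+\tau}\|_p^p\big)\ge\iint\rho(s+\tau,y)^\delta\rho(s,y+e)\,\|\kappa(s,y+e)-\kappa(s+\tau,y)\|^2\,p_\tau(e)\,de\,dy.$$

In particular $s\mapsto\|\Psi_s\|_p^p$ is nonincreasing. Divide by $\tau$ and let $\tau\downarrow0$. The function multiplying $p_\tau$ is nonnegative and jointly continuous. By Lemma A.1 and Fatou's lemma, the lower limit of the right side is at least $Q(t,s)$. Integrating the derivative of this monotone function, we obtain

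$$\int_s^1Q(t,r)\,dr\le M\|\Psi_s\|_p^p\le4M\delta\,S(t,s)=\frac{\lambda^2}2S(t,s). \tag{4.4}$$

*Step 3: integration.* For $0\le s\le1$, let $F(t,s)=\int_s^1S(t,r)\,dr$. By (4.3) and (4.4), for $t_1<t_2$,

$$F(t_2,s)-F(t_1,s)\le\int_{t_1}^{t_2}\Big(\frac\lambda2S(t,1)-\frac\lambda4S(t,s)\Big)\,dt. \tag{4.5}$$

For $s>0$ we have $S(t,s)\le B(s):=\delta^{-1}\|p_s\|_\infty^\delta$. The function $B$ is nonincreasing, and is independent of $\phi$ and of the process.

By decreasing $t_0$, we may assume that $s_0=\lambda t_0/4\le1$. Since $\partial_sF=-S$ is continuous, (4.5) shows that the Lipschitz function $t\mapsto F(t,s_0-\lambda t/4)$ has derivative at most $\lambda B(1)/2$. Thus $F(t_0,0)\le B(s_0)+\lambda t_0B(1)/2$. Applying (4.5) with $s=0$ on $[t_0,T]$ gives

$$\frac\lambda4\int_{t_0}^TS(t,0)\,dt\le B(s_0)+\frac{\lambda T}2B(1).$$

Now use Hölder's inequality and let the variance of $\phi$ tend to zero. This proves (4.1) for continuous compactly supported $h$, and hence for all Borel $h\ge0$. ∎

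We turn to the control problem. For $\varepsilon\ge0$, let $\kappa^\varepsilon$ equal $\kappa$ on $\{|e|>\varepsilon\}$ and equal $1$ elsewhere. An *$\varepsilon$-process* is defined as a relaxed process, with kernel $(\bar\mu_t)^\varepsilon$ in place of $\bar\mu_t$. The map $\kappa\mapsto\kappa^\varepsilon$ is a contraction, so (4.1) holds for $\varepsilon$-processes uniformly in $\varepsilon$. The *occupation measure* of such a process is defined by

$$\int F\,d\pi=\mathbb E\int_0^T\!\!\int_{\mathcal K}F(t,x_t,\kappa)\,\mu_t(d\kappa)\,dt.$$

Introduce the penalized costs

$$f_j(t,x,\kappa)=\min_{u\in U}\big\{f(t,x,u)+j\,\|k(t,x,u,\cdot)-\kappa\|\big\}.$$

Each $f_j$ is bounded, Borel, and $j$-Lipschitz in $\kappa$. By compactness they increase to

$$f_\infty(t,x,\kappa)=\min\{f(t,x,u):k(t,x,u,\cdot)=\kappa\},$$

with $\min\emptyset=\infty$. For $j\le\infty$, put $J_j(x,\mu)=\int f_j\,d\pi+\mathbb Eg(x_T)$.

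**Lemma 4.4.** *Let $(x^j,\mu^j)$ be $\varepsilon_j$-processes, with $\varepsilon_j\to0$ and $x^j_0\to a$ in law.*

1. *If the Borel functions $h_i(t,x)$ are uniformly bounded and tend to zero almost everywhere, then $\sup_j\int|h_i|\,d\pi^j\to0$.*
2. *Along a subsequence, there is a relaxed process $(x,\mu)$ starting at $a$ such that $\int F\,d\pi^j\to\int F\,d\pi$ for every bounded Borel $F$ that is continuous in $\kappa$. Along this subsequence, $J_\infty(x,\mu)\le\liminf_jJ_j(x^j,\mu^j)$.*

**Proof.** By Lemma A.2, the variables $\sup_t|x^j_t|$ are tight. Discard the times before a small $t_0$ and the states outside a large ball, and apply (4.1) to what remains. This proves assertion 1.

Lemma A.2 also gives a limit process for which the convergence in assertion 2 holds when $F$ is continuous. A general $F$ defines a bounded Borel map from $[0,T]\times\mathbb R^n$ to the separable space $C(\mathcal K)$. By mollification, this map is an almost everywhere limit of uniformly bounded continuous maps. Assertion 1, which also applies to the limit process, controls the approximation error uniformly.

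Finally, for each fixed $i$,

$$\liminf_jJ_j(x^j,\mu^j)\ge\lim_jJ_i(x^j,\mu^j)=J_i(x,\mu).$$

Let $i\to\infty$. ∎

**Proof of Theorem 4.1.** *Step 1: a relaxed optimum with maximal support.* For $\varepsilon>0$, every Borel map $\kappa(t,x)$ into $\mathcal K$ is realized by an $\varepsilon$-process with $\mu_t=\delta_{\kappa(t,x_{t-})}$, from any initial law. Indeed, the small jumps are uncontrolled, and the others are obtained by thinning a Poisson process of finite rate.

Let $V$ be the infimum of $J_\infty$ over relaxed processes starting at $a$. Apply Lemma 4.4 to the feedback $k(t,x,u_0,\cdot)$, for a fixed $u_0\in U$. This shows that $V$ is finite. Applying the lemma to a minimizing sequence shows that $V$ is attained. Moreover $V\le J(u)$ for every admissible pair.

By Theorem 4.2, the $(t,x)$-marginal of each occupation measure has a density $\rho$. Among the optimal relaxed processes, choose a countable family whose sets $\{\rho>0\}$ have the largest possible union, up to null sets. Mix these processes with positive weights, making the random choice at time zero. We obtain an optimal relaxed process $(x,\mu)$, with occupation measure $\pi$ and $\Theta=\{\rho>0\}$, such that

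$$\text{every optimal relaxed process satisfies }(t,x_t)\in\Theta\text{ almost everywhere.} \tag{4.6}$$

*Step 2: approximation in a strong norm.* Let $\|\pi-\pi'\|_*$ be the supremum of $|\int F\,d(\pi-\pi')|$ over Borel functions $F$ that are bounded by $1$ and $1$-Lipschitz in $\kappa$.

Let $Z$ be an independent standard Gaussian vector, known at time zero. As $s\downarrow0$, the occupation measure of $(x+sZ,\mu)$ converges to $\pi$ in $\|\cdot\|_*$. To see this, partition $\mathcal K$ into finitely many sets $A$ of small diameter. Each measure $\pi(dt,dx,A)$ has an integrable density, and its Gaussian convolutions in $x$ converge to it in $L^1$.

Now remove from $x$ the compensated jumps of size at most $\varepsilon$. Replace them by an independent symmetric Lévy process with Lévy measure $1_{\{|e|\le\varepsilon\}}\nu$. By Lemma A.2, this gives an $\varepsilon$-process $(x^{[\varepsilon]},\mu)$ with

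$$\sup_t\mathbb E|x^{[\varepsilon]}_t-x_t|^2\le C\int_{|e|\le\varepsilon}|e|^2\,\nu(de)\to0.$$

Condition on everything except $Z$, and use the continuity of Gaussian translations in total variation. For fixed $s>0$, the occupation measure of $(x^{[\varepsilon]}+sZ,\mu)$ then converges in total variation to that of $(x+sZ,\mu)$.

We can therefore choose positive $s_j,\varepsilon_j\to0$ such that $x^j=x^{[\varepsilon_j]}+s_jZ$ satisfies

$$\|\pi^j-\pi\|_*\le j^{-2},\qquad\limsup_jJ_j(x^j,\mu)\le V. \tag{4.7}$$

For the second assertion, note that the supremum and the Lipschitz constant of $f_j$ are $O(j)$, that $f_j\le f_\infty$, and that $x_T^j\to x_T$ in probability.

*Step 3: the truncated Bellman equations.* The operators

$$B_j^\kappa\varphi(x)=\int_{|e|>\varepsilon_j}\big(\varphi(x+e)-\varphi(x)\big)\big(\kappa(e)-1\big)\,\nu(de)$$

are bounded in the supremum norm, uniformly in $\kappa$. Picard iteration therefore gives a bounded Borel solution of

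$$\varphi_j(t)=P_{T-t}g+\int_t^TP_{s-t}H_j(s)\,ds,\qquad H_j=\min_{\kappa\in\mathcal K}\big(B_j^\kappa\varphi_j+f_j(\cdot,\kappa)\big).$$

Put $\mathcal E_j=B_j^\kappa\varphi_j+f_j-H_j$ and $V_j=\mathbb E\varphi_j(0,a+s_jZ)$. The function $\mathcal E_j$ is continuous in $\kappa$, and its minimum over $\kappa$ is zero.

Every $\varepsilon_j$-process with the initial law of $a+s_jZ$, and with occupation measure $\pi'$, satisfies

$$J_j=V_j+\int\mathcal E_j\,d\pi'. \tag{4.8}$$

Indeed, this is the identity $\mathbb Eg(x_T)=V_j+\int(B_j^\kappa\varphi_j-H_j)\,d\pi'$, which is linear in the data $(g,H_j)$ defining $\varphi_j$. Itô's formula proves it for data in $C_b^\infty$. It is preserved under bounded pointwise convergence, so it holds for all bounded Borel data.

By Lemma A.3, there is a Borel feedback with $\mathcal E_j=0$, and its cost is $V_j$. Lemma 4.4 gives $\liminf V_j\ge V$. Together with (4.7) and (4.8), this implies

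$$V_j\to V,\qquad\int\mathcal E_j\,d\pi^j\to0. \tag{4.9}$$

*Step 4: selection of one kernel.* Define

$$\Delta_j(t,x,\kappa)=\min_{\kappa'\in\mathcal K}\big\{\mathcal E_j(t,x,\kappa')+\|\kappa'-\kappa\|\big\}.$$

This function is $1$-Lipschitz in $\kappa$, and $0\le\Delta_j\le\min(\Lambda,\mathcal E_j)$. By (4.7) and (4.9), $\int\Delta_j\,d\pi\to0$. Pass to a subsequence along which $\Delta_j\to0$ $\pi$-almost everywhere.

The function $\limsup_j\Delta_j$ is Borel and $1$-Lipschitz in $\kappa$. Its minimum over $\kappa$ vanishes for almost every $(t,x)\in\Theta$. Let $\kappa^*(t,x)$ be a Borel minimizer. Then

$$h_j(t,x):=1_\Theta(t,x)\,\Delta_j(t,x,\kappa^*(t,x))\to0\quad\text{almost everywhere.}$$

Let $\kappa_j(t,x)$ be a Borel minimizer of $\mathcal E_j(t,x,\kappa)+1_\Theta\|\kappa-\kappa^*(t,x)\|$. The minimum equals $h_j$. Realize this feedback by an $\varepsilon_j$-process with the initial law of $a+s_jZ$, and let $\tilde\pi^j$ be its occupation measure. By Lemma 4.4(1),

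$$\int\big(\mathcal E_j+1_\Theta\|\kappa-\kappa^*\|\big)\,d\tilde\pi^j=\int h_j\,d\tilde\pi^j\to0.$$

By (4.8), (4.9) and Lemma 4.4(2), a limit $(\tilde x,\tilde\mu)$ is an optimal relaxed process with $\int1_\Theta\|\kappa-\kappa^*\|\,d\tilde\pi=0$. Property (4.6) now gives $\tilde\mu_t=\delta_{\kappa^*(t,\tilde x_t)}$ almost everywhere.

The function $f^*(t,x)=f_\infty(t,x,\kappa^*(t,x))$ is finite almost everywhere along $\tilde x$. Where it is finite, let $\hat u(t,x)$ be a Borel minimizer of

$$\|k(t,x,u,\cdot)-\kappa^*(t,x)\|+|f(t,x,u)-f^*(t,x)|.$$

The minimum is zero. Elsewhere put $\hat u=u_0$. Then $\tilde x$ and $u_t=\hat u(t,\tilde x_{t-})$ form an admissible pair with cost $V$. ∎

**Corollary 4.5.** *Under (H1) and (H3), for every Borel map $\kappa:[0,T]\times\mathbb R^n\to\mathcal K$, the martingale problem for $\mathcal L^{\kappa(t,x)}$ has a solution from every initial state.*

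**Proof.** Apply Theorem 4.1 with a one-point action set. ∎

**Proof of Theorem 2.3.** Suppose that (2.2) holds. For an $\omega$-regular family, the set $\mathcal K=\{k(u,\cdot):u\in[0,1]\}$ is compact and $\mathcal N(\omega(r_m))\le2/r_m$. By (2.3),

$$\mathcal D\le C+C\sum_m2^m\big(\omega(r_m)-\omega(r_{m+1})\big)<\infty.$$

Theorem 4.1 and Corollary 4.5 give assertions 2 and 3. If (2.2) fails, Theorem 3.1 with $\eta=\min(\frac12,1-\lambda,\Lambda-1)$ disproves both. ∎

**Remark 4.6.** Theorem 2.3 characterizes the moduli for which every problem is solvable. It does not say that each individual family with infinite entropy integral gives nonexistence.

## 5. Examples

**Example 5.1.** Assume (H1) and (H2), and let

$$k(t,x,u,e)=K(\vartheta(t,x,u),e),$$

where $\vartheta$ takes values in a compact subset of $\mathbb R^d$. Suppose that the kernels $K(\vartheta,\cdot)$ are Hölder continuous in $\vartheta$, uniformly in $e$. Then $\log\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$, and an optimal feedback exists. This includes switching among finitely many arbitrary measurable kernels. The measure $\nu$ may be singular, as for cylindrical stable noise.

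More generally, the bound $\log\mathcal N(\varepsilon)=O(\varepsilon^{-s})$ guarantees existence when $s<2$. It does not when $s=2$. Indeed, a modulus equal to $(\log(1/r))^{-b}$ near zero satisfies (2.2) exactly when $b>\frac12$. For $b=\frac12$, the family of Theorem 3.1 has $\log\mathcal N(\varepsilon)=O(\varepsilon^{-2})$.

**Example 5.2.** We give a version in which the control acts smoothly on the jump size, as in [1]. Let $n=1$ and $0<\alpha<2$. Let $N$ now be a Poisson measure on $[0,T]\times E$ with Lévy measure $\nu(de)=|e|^{-1-\alpha}1_{\{|e|\le1\}}de$. With $k$ of the form (3.3), consider

$$dx_t=\int_Er(u_t,e)\,\tilde N(dt,de),\qquad r(u,e)=e\,k(u,e)^{1/\alpha},\qquad u\in[0,1]. \tag{5.1}$$

The proof of Lemma 3.2 uses the dynamics only through the exponential martingales and (3.5). For jump sizes $e\,\kappa_t(e)^{1/\alpha}$, the symbol is

$$\psi_t(\xi)=\int\big(1-\cos(\xi e\,\kappa_t(e)^{1/\alpha})\big)\,\nu(de).$$

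It differs from $\psi(c_t^{1/\alpha}\xi)$ by at most $2\nu(|e|>\varrho)+o(1)$ as $\varrho'\downarrow0$. Since $\psi(\xi)=C_\alpha|\xi|^\alpha+O(1)$, estimate (3.5) holds with a larger $C(\varrho)$. The proof of Theorem 3.1 therefore applies to (5.1).

In that proof, also require

$$\varrho_i\le\exp\Big(-\max_{j\le i}\big\|\partial_u^j(1+h_i)^{1/\alpha}\big\|_\infty\Big).$$

Then $|\partial_u^jr(u,e)|\le C_j|e|\log(2/|e|)$ for every $j$ and $0<|e|\le1$. We may set $r=0$ for $|e|>1$. Thus $u\mapsto r(u,\cdot)$ is infinitely differentiable into $L^2(\nu)\cap L^\infty(\nu)$. By taking $\eta$ small, the ratio $r(u,e)/e$ is as close to one as desired on $0<|e|\le1$.

The coefficients and the cost satisfy the smoothness hypotheses (H1)–(H3) of [1], the action set is an interval, and the noise is nondegenerate under every action. Piecewise constant controls adapted to $N$ have arbitrarily small cost, but no control on any filtered space attains the value zero.

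## Appendix

**Lemma A.1** (Sato [19, Corollary 8.9]). *If $F$ is continuous with compact support in $E$, then $\tau^{-1}\int F(e)p_\tau(e)\,de\to\int F\,d\nu$ as $\tau\downarrow0$.*

The next statement combines the description of semimartingales by their characteristics with the usual compactness argument for relaxed controls; see [20, Chapters II, VI and IX] and [3,4].

**Lemma A.2.** *A solution of (2.1) is a semimartingale with jump compensator $\kappa_t(e)\nu(de)dt$, no continuous martingale part, and zero drift for symmetric truncations.*

*Let $(x^j,\mu^j)$ be $\varepsilon_j$-processes, with $\varepsilon_j\to0$ and $x_0^j\to a$ in law. The pairs $(x^j,dt\,\mu_t^j(d\kappa))$ are tight for the product of the Skorokhod and weak topologies. Each limit is a relaxed process starting at $a$. Along a convergent subsequence, the terminal laws and the occupation measures converge weakly.*

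Here tightness follows from Aldous' criterion, since all the compensators are bounded by $\Lambda\nu(de)dt$. The martingale property passes to the limit because $\mathcal L^\kappa\varphi(x)$ is bounded and continuous in $(x,\kappa)$, and the truncated generators converge to it uniformly.

**Lemma A.3** (Measurable maximum theorem [21, Theorem 18.19]). *Let $K$ be a compact metric space. Let $F(z,y)$ be real valued, measurable in $z$, and continuous in $y\in K$. Then $\min_yF(z,y)$ is measurable and is attained by a measurable selection $y(z)$.*
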